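\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{myDef}{Definition}
\newtheorem{myass}{Assumption}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycol}{Corollary}
\newtheorem{mypro}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Memory Cost of Monitoring Swarm Features\\ by Gossip That Settles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robot swarms are often monitored through generalized moments (GMs), which gossip can average in a few registers. We determine how much memory other swarm features require. The agents are anonymous and run a pairwise protocol that must work on every connected graph and must settle, with error at most $\eps$, when the swarm is at rest. For Lipschitz features and large swarms, the optimal memory is the logarithm of a convex covering number, up to constant factors in the memory and in $\eps$. For nonconstant analytic features we find the exact leading term. It is $(1+r/2)\log_2(1/\eps)$ bits per agent, where $r$ counts the directions in which the level sets of the feature curve, and one protocol attains it for all swarm sizes. If $r$ is infinite, logarithmic memory is impossible. It follows that an analytic, rigid-motion invariant interaction energy can be monitored in logarithmic memory only if it is a polynomial in GMs. The mean distance between agents costs $\eps^{-2/3}$ bits, up to a logarithmic factor. We do not bound the settling time.
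\end{abstract}

\section{INTRODUCTION}

Requirements on a robot swarm usually concern features of the whole population, such as its location, spread or shape. Swarm Signal Temporal Logic (SwarmSTL) \cite{yxj} expresses them through \textit{generalized moments (GMs)}, the averages of polynomials of the agents' positions. Yan and Julius \cite{yj} showed how every agent can monitor such requirements with a GM consensus algorithm (GMCA) based on randomized gossip \cite{rga}. The GMCA keeps one register per GM. Its update rule uses neither identifiers nor the graph, and its registers converge when the swarm stops.

The restriction to GMs limits what can be specified. The mean distance between agents, a Gaussian measure of crowding, and the mass near the centroid are not functions of finitely many GMs. They can be approximated by more and more GMs, but then the number of registers grows with the accuracy. One would like to know whether this is a weakness of the GMCA or a property of the feature.

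We answer this question for anonymous gossip protocols that settle, with no assumption of linearity, continuity or stability. For Lipschitz features and large swarms, the memory needed for accuracy $\eps$ is governed by a convex covering number (Theorem \ref{th1}). Our main result, Theorem \ref{th2}, gives the optimal memory of every nonconstant analytic feature of finite \textit{rank} $r$:
\[
\Big(1+\frac r2\Big)\log_2\frac1\eps+O\Big(\log\log\frac1\eps\Big)\ \text{bits per agent.}
\]
The rank counts the curved directions of the level sets, so each such direction costs half a register. Features of infinite rank need superlogarithmic memory. For example, the Gaussian-weighted mass near the centroid costs about $3\log_2(1/\eps)$ bits, while Gaussian crowding has infinite rank. The mean distance, which is not analytic, costs about $\eps^{-2/3}$ bits.

\textbf{Related Work.} Hendrickx, Olshevsky and Tsitsiklis \cite{hot} show, in a synchronous model, that anonymous finite automata can approximate every continuous function of the input frequencies. They do not determine the memory that a given accuracy needs. Our model is a population protocol \cite{aadfp} on an unknown graph. Memory bounds for such protocols are known for discrete tasks like plurality and thresholds \cite{mpv,bej}. Convex regions serve as a sufficient stopping condition in geometric monitoring and local thresholding \cite{ssk,wbk,wolff}. Our lower bound shows that every settling protocol induces such regions. Its proof is a gluing argument of the kind used in \cite{dgs,gs}. Our protocols borrow cancellation and doubling from \cite{aae} and reversible transitions from \cite{bej}.

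Abelson \cite{abelson} used Hessian ranks to bound the number of real messages in smooth two-party computations. The two-party cost of estimating pairwise averages is studied in \cite{gmrsw}. On a cube in $\R^d$, piecewise constants on $M$ convex cells have approximation order $M^{-2/(d+1)}$ \cite{dav,dks}, which corresponds to our exponent with $r=d-1$. Here the domain has infinite dimension, and the main work is to show that the rank replaces the dimension, even near points where the rank drops. Protocols that keep swapping data forever, such as \cite{kbs,gosta}, do not settle, and our lower bounds do not apply to them.

\section{SWARM FEATURES AND SWARMSTL}

\subsection{Features of a Swarm}

There are $N\ge2$ agents with positions $s^1,\dots,s^N$ in $S=[0,1]^2$. Their distribution is $\mu_{\mathbf s}=\frac1N\sum_j\delta_{s^j}$. All measures below are finitely supported signed measures on $S$. We write $\sigma(\psi)=\int\psi\,d\sigma$, and $\|\sigma\|$ is the sum of the absolute weights of $\sigma$. Let $\cP$ be the set of probability measures and $\cT$ the space of measures of mass zero. We fix a point $o\in S$ and put $e_x=\delta_x-\delta_o$.

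A \textit{feature} is a function $f:\cP\to\R$. It is \textit{Lipschitz} if $|f(\mu)-f(\mu')|\le L\|\mu-\mu'\|$ for some $L$. A GM is a feature $\mu\mapsto\mu(P)$ with $P$ a polynomial.

\begin{myDef}
A feature is \textit{analytic} if, for some $\alpha\in(0,1)$ and $L$, it extends to the convex set
\[
\Omega=\{\mu:\ \mu(1)=1,\ \|\mu\|<1+\alpha\}
\]
with the following properties.

(i) For each $n$, $f(\sum_{i\le n}w_i\delta_{x_i})$ is jointly real analytic in $x\in S^n$, boundary included, and in the weights satisfying $\sum w_i=1$ and $\sum|w_i|<1+\alpha$.

(ii) $|D^jf(\mu)[\sigma,\dots,\sigma]|\le L\|\sigma\|^j$ for $\mu\in\Omega$, $\sigma\in\cT$ and $j=0,1,2$.
\end{myDef}

Examples are polynomials in GMs, and interaction energies $\int K\,d\mu^{\otimes p}$ with $K$ analytic. We write
\[
g_\mu(x)=Df(\mu)[e_x],\qquad H_\mu(x,y)=D^2f(\mu)[e_x,e_y],
\]
so that $Df(\mu)[\sigma]=\sigma(g_\mu)$ for $\sigma\in\cT$.

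\begin{myDef}
If $g_\mu\ne0$, the \textit{rank at $\mu$} is the rank of the bilinear form $D^2f(\mu)$ on $\{\sigma\in\cT:\sigma(g_\mu)=0\}$. The \textit{rank} $r\in\{0,1,\dots,\infty\}$ of a nonconstant analytic feature is the supremum of these ranks over $\mu\in\cP$.
\end{myDef}

Constants in $O(\cdot)$ may depend on $f$, but never on $\eps$, $N$ or the graph. Asymptotic statements refer to $\eps\to0$.

\subsection{SwarmSTL over General Features}

We allow atomic propositions $f(\mu_{\mathbf s})\le a$ and combine them with the operators of \cite{yxj,yj}. The robustness degree of such an atom is $a-f(\mu_{\mathbf s})$, so reporting it within $\eps$ is the same task as estimating $f$ within $\eps$. The robustness degree of a formula is built from those of its atoms by minima, maxima and sign changes. These operations do not increase a uniform error. We therefore study the estimation of one feature.

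\section{PROBLEM STATEMENT AND APPROACH}

\begin{myass}\label{as1}
The agents are the nodes of a connected undirected graph. In each time slot one ordered pair of neighbors is drawn, independently of the past, from a fixed distribution that gives every such pair positive probability.
\end{myass}

A \textit{protocol} has a finite set $Z$ of states, an initial state $z_0(s)$ and an output $\zeta(z,s)$, where $s$ is the agent's own position. It also has a rule, possibly randomized, that computes the new states of the drawn pair from their states and positions. The same protocol is used for all graphs and all swarm sizes. Its \textit{memory} is $\log_2|Z|$. The position and the program are read-only and are not counted. Positions are constant until Section \ref{secmove}.

\begin{myDef}
A protocol is an \textit{$\eps$-monitor} of $f$ for size $N$ if the following holds almost surely, for all $\mathbf s\in S^N$ and all networks satisfying Assumption \ref{as1}. The protocol \textit{settles}, that is, the states eventually stop changing, and every final output is within $\eps$ of $f(\mu_{\mathbf s})$.
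\end{myDef}

Let $B_f(\eps)$ be the least memory of a protocol that is an $\eps$-monitor for all $N\ge2$. Let $B^*_f(\eps)\le B_f(\eps)$ be the least memory when this is required only for all sufficiently large $N$.

\textbf{Problem 1:} Find the property of a feature that determines its memory cost.

\textbf{Problem 2:} Decide which analytic features can be monitored with $O(\log(1/\eps))$ bits, that is, with a fixed number of registers, and find their exact cost.

For \textbf{Problem 1}, let $\kappa_f(\eps)$ be the least number of convex subsets of $\cP$ that cover $\cP$ and on each of which $f$ is within $\eps$ of a constant.

\begin{mythm}\label{th1}
For every nonconstant Lipschitz feature,
\[
\log_2\kappa_f(\eps)\le B_f^*(\eps)\le5\log_2\kappa_f(\eps/4)+O(1).
\]
The protocol in the upper bound works for all $N\ge2\kappa_f(\eps/4)$.
\end{mythm}

The lower bound holds because two settled swarms that share a state can be joined without either noticing. For the upper bound, the agents guess a convex set and verify its defining inequalities reversibly. Section \ref{seccover} gives the proofs.

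For \textbf{Problem 2}, the answer is the rank.

\begin{mythm}\label{th2}
Let $f$ be a nonconstant analytic feature of rank $r$. If $r<\infty$, then both $B_f(\eps)$ and $B_f^*(\eps)$ equal
\[
(1+r/2)\log_2(1/\eps)+O(\log\log(1/\eps)).
\]
If $r=\infty$, then $B_f^*(\eps)/\log(1/\eps)\to\infty$.
\end{mythm}

Curvature forces the sets of a convex cover to have small volume, which gives the lower bound. Conversely, finite rank forces the level sets to be ruled by affine spaces of codimension $r+1$. Counting these spaces gives the upper bound. Section \ref{secrank} gives the proofs.

\section{MEMORY AND CONVEX COVERS}\label{seccover}

\subsection{Joining Settled Swarms}

\begin{mylem}\label{glue}
If $f$ is Lipschitz, then $B_f^*(\eps)\ge\log_2\kappa_f(\eps)$.
\end{mylem}

\begin{proof}
Take an $\eps$-monitor for all $N\ge N_0\ge2$. The configuration of states is a finite Markov chain. Hence it reaches an absorbing configuration, and every reachable absorbing configuration has correct outputs. For $z\in Z$, let $\mathcal A_z$ be the set of swarms of size at least $N_0$, connected as a path, that can reach an absorbing configuration in which some agent has position $o$ and state $z$.

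Take swarms $A_1,\dots,A_n\in\mathcal A_z$, with repetitions allowed. Let $a_i$ be such an agent in $A_i$, and let $b_i$ be one of its neighbors. Join the swarms by the edges $\{b_i,a_{i+1}\}$. With positive probability, every $A_i$ reaches its absorbing configuration before a new edge is drawn. At that time $a_{i+1}$ has the same state and position as $a_i$, so a contact between $b_i$ and $a_{i+1}$ changes nothing. The joint configuration is therefore absorbing, and the distribution $\mu$ of the union satisfies
\begin{equation}\label{eqglue}
|f(\mu)-\zeta(z,o)|\le\eps .
\end{equation}

Unions realize all rational convex combinations of the distributions of swarms in $\mathcal A_z$. So (\ref{eqglue}) holds on the closed convex hull of these distributions in $\cP$. Every $\mu\in\cP$ is a norm limit of distributions of large swarms that have an agent at $o$. Since $Z$ is finite, the $|Z|$ hulls cover $\cP$.
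\end{proof}

The proof uses the protocol only on trees of maximum degree three.

\subsection{Reversible Verification}

\begin{myDef}
An \textit{$(M,m,b)$ test system} of accuracy $\eps$ consists of numbers $a_c$ and functions $\psi_{c,l}:S\to[-1,1]$, for \textit{labels} $c\le M$ and indices $l\le m$, such that for each $\mu\in\cP$:

(T1) some label $c$ has $\mu(\psi_{c,l})\ge0$ for all $l$;

(T2) if a label $c$ has $\mu(\psi_{c,l})\ge-2^{-b}$ for all $l$, then $|f(\mu)-a_c|\le\eps$.
\end{myDef}

We turn test systems into protocols by the following scheme. Each agent holds one of finitely many \textit{working states}. A working state has a label, may be \textit{accepting}, and determines, together with the agent's position, a \textit{balance} in $\R^m$. Initial balances are zero. A \textit{move} replaces the working states of two neighbors by any two working states with the same total balance. Thus moves are reversible, and the balances of the swarm always sum to zero.

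\begin{mylem}\label{rev}
Suppose that the following hold for all swarms of size $N$.

(a) If all agents accept with the same label $c$ and the balances sum to zero, then $|f(\mu_{\mathbf s})-a_c|\le\eps$.

(b) Such a configuration can be reached from the initial one by moves.

Then one extra bit gives an $\eps$-monitor for size $N$.
\end{mylem}

\begin{proof}
The extra bit says whether the agent is asleep. All agents start awake, and an agent with label $c$ outputs $a_c$. If both agents of the drawn pair are asleep with the same label, nothing happens. Otherwise they make a uniformly random move, possibly the trivial one. Then each of the two is put to sleep with probability $1/2$ if it is accepting, and is awake in all other cases.

Call a configuration \textit{quiet} if all agents are asleep with one label. Reachable quiet configurations are absorbing, and they are correct by (a). It remains to show that a quiet configuration can be reached from every other reachable configuration.

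In such a configuration some pair of neighbors can make a move, because the graph is connected. Starting with this pair, trivial moves can wake all agents. While all agents are awake, every sequence of moves has positive probability. So the agents can undo all past moves, carry out the moves in (b), and fall asleep by trivial moves.
\end{proof}

\begin{mylem}\label{prot}
An $(M,m,b)$ test system of accuracy $\eps$ gives

(i) an $\eps$-monitor for all $N\ge2$ with memory at most $\log_2M+m\log_2(4b+4)+1$;

(ii) an $\eps$-monitor for all $N\ge2m$ with memory at most $\log_2M+3\log_2m+b+O(1)$.
\end{mylem}

\begin{proof}
Let $\tilde\psi_{c,l}=2^{-b}\lceil2^b\psi_{c,l}\rceil$ and consider the condition
\begin{equation}\label{eqpass}
\textstyle\sum_j\tilde\psi_{c,l}(s^j)\ge0\quad\text{for all }l.
\end{equation}
By (T1), some label satisfies (\ref{eqpass}). By (T2), every such label has $|f(\mu_{\mathbf s})-a_c|\le\eps$. We check the hypotheses of Lemma \ref{rev}.

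(i) A working state consists of a label $c$ and, for each $l$, a level $\beta_l\in\{0,\dots,b\}$ and a counter $n_l\in\{-2,-1,0,1\}$. It is accepting if all its counters are nonnegative. Coordinate $l$ of its balance is
\[
2^{-\beta_l}\big(n_l-\lfloor2^{\beta_l}\tilde\psi_{c,l}(s)\rfloor\big).
\]
Initially $c=1$, $\beta_l=0$ and $n_l=\lfloor\tilde\psi_{1,l}(s)\rfloor$. In an accepting state this coordinate is at least $-\tilde\psi_{c,l}(s)$. Summing over the agents gives (\ref{eqpass}), and hence (a).

For (b), all agents first switch to a label $c$ satisfying (\ref{eqpass}), with levels and balances zero. We then treat each $l$ in turn. When all agents are at level $\beta$, their counters sum to
\[
T_\beta=\textstyle\sum_j\lfloor2^\beta\tilde\psi_{c,l}(s^j)\rfloor>-N .
\]
Neighbors can swap counters and transfer units between them, so the counters can be made to differ by at most one. If $T_\beta\ge0$, they are then all nonnegative, and this $l$ is finished. Otherwise they all lie in $\{-1,0\}$. In that case each agent goes to level $\beta+1$ and replaces $n_l$ by
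\[
2n_l+\lfloor2^{\beta+1}\tilde\psi_{c,l}(s)\rfloor-2\lfloor2^{\beta}\tilde\psi_{c,l}(s)\rfloor .
\]
This value is in range and leaves the balance unchanged. The process ends because $T_b\ge0$.

(ii) Let $A=2^{b+1}m$. A working state consists of a label $c$, a pointer $\beta\in\{0,\dots,m\}$ and a token $(l,n)$, where $l\le m$ and $n$ is an integer with $|n|\le A$. It is accepting if $\beta=m$ and $n\ge0$. With $\mathbf e_1,\dots,\mathbf e_m$ the unit vectors of $\R^m$, its balance is
\[
n\,\mathbf e_l-2^b\textstyle\sum_{l'\le\beta}\tilde\psi_{c,l'}(s)\,\mathbf e_{l'} .
\]
Initially $\beta=n=0$. Condition (a) follows as before.

For (b), all agents switch to a label satisfying (\ref{eqpass}). From then on, the tokens of index $l$ have a sum $T_l$ with $|T_l|\le2^bN$. Neighbors can swap tokens and transfer units between tokens of equal index. So $T_l$ can be packed into $\lceil|T_l|/A\rceil$ tokens that have the sign of $T_l$. After packing, the number of nonzero tokens is less than $m2^bN/A+m\le N$.

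Hence a zero token can be brought to any agent with $\beta<m$. That agent increases $\beta$ by one and takes the token $(\beta,2^b\tilde\psi_{c,\beta}(s))$ for the new $\beta$, which preserves its balance. We repeat this until all pointers equal $m$. Then every $T_l\ge0$, and one more packing makes all agents accept.
\end{proof}

\textit{Proof of Theorem \ref{th1}:}
The lower bound is Lemma \ref{glue}. For the upper bound, let $\eps'=\eps/4$ and assume that $M=\kappa_f(\eps')$ is finite. Take an optimal cover $C_1,\dots,C_M$, with constants $a_1,\dots,a_M$.

If $|a_c-a_l|>3\eps'$, then $C_c$ and $C_l$ are at distance at least $\eps'/L$. The Hahn--Banach theorem gives $\psi:S\to[-1,1]$ with $(\mu-\mu')(\psi)\ge\eps'/L$ for all $\mu\in C_c$ and $\mu'\in C_l$. Put
\[
\psi_{c,l}=\tfrac12\big(\psi-\inf\nolimits_{\mu\in C_c}\mu(\psi)\big).
\]
Its mean is nonnegative on $C_c$ and at most $-\eps'/(2L)$ on $C_l$. For all other pairs put $\psi_{c,l}=0$.

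Let $b$ be the least integer with $2^{-b}<\eps'/(2L)$. A measure satisfying the hypothesis of (T2) for $c$ can lie only in sets $C_l$ with $|a_c-a_l|\le3\eps'$. So this is an $(M,M,b)$ test system of accuracy $\eps$. Since $f(\cP)$ is an interval of positive length, $2^b=O(M)$. Lemma \ref{prot}(ii) completes the proof. \hfill$\blacksquare$

\section{THE EXACT COST OF ANALYTIC FEATURES}\label{secrank}

Throughout this section $f$ is analytic and nonconstant. We use an elementary fact. If $g\ne0$ and $H$ is symmetric, then the rank of the \textit{bordered matrix}
$\left(\begin{smallmatrix}0&g^T\\ g&H\end{smallmatrix}\right)$
is two plus the rank of the form $H$ on $g^\perp$.

\subsection{A Volume Bound}

\begin{mylem}\label{vol}
For every integer $d$ with $0\le d\le r$,
\[
\log_2\kappa_f(\eps)\ge(1+d/2)\log_2(1/\eps)-O(\log\log(1/\eps)),
\]
where the constant may depend on $d$.
\end{mylem}

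\begin{proof}
Take $\mu\in\cP$ at which the rank is at least $d$. Choose a $d$-dimensional subspace of $\ker Df(\mu)$ on which $D^2f(\mu)$ is nondegenerate, and add one direction outside this kernel. These directions and $\mu$ are carried by a finite set $\Sigma\ni o$. After a small change of $\mu$, all its weights on $\Sigma$ are positive.

We obtain a closed $(d+1)$-dimensional ball $\mathcal B\subset\cP$. On it, $f$ is an analytic function $u$ whose bordered Hessian has determinant bounded away from zero.

Let $C\subset\mathcal B$ be a closed convex set of positive volume on which $|u-a|\le\eps$. By John's theorem, $C$ contains an ellipsoid $\{x_0+Ay:|y|\le1\}$ with $\operatorname{vol}C=O(|\det A|)$. Put $\tilde u(y)=u(x_0+Ay)-a$.

The matrix $A$ is bounded. So there is $\rho\in(0,1]$, independent of $C$ and $\eps$, such that the functions $t\mapsto\tilde u(ty)$ with $|y|=1$ are holomorphic and uniformly bounded on $|t|\le2\rho$. Their Taylor polynomials of a suitable degree $n=O(\log(1/\eps))$ are therefore bounded by $2\eps$ on $[-\rho,\rho]$. By Markov's inequality for polynomials, all first and second derivatives of $\tilde u$ at $0$ are $O(n^4\eps)$.

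The bordered Hessian of $\tilde u$ at $0$ has order $d+2$. Its determinant is $(\det A)^2$ times that of $u$ at $x_0$. Hence
\[
\operatorname{vol}C=O\big((n^4\eps)^{1+d/2}\big).
\]
The sets of a convex cover of $\cP$ also cover $\mathcal B$, and the claim follows.
\end{proof}

Lemmas \ref{glue} and \ref{vol} prove both lower bounds of Theorem \ref{th2}.

\textit{Remark.} These bounds also hold for protocols that only have to work for $N\le n^2$, where $n=\lceil1/\eps\rceil$. To see this, use swarms of size $n$ carried by $\Sigma$ in Lemma \ref{glue}. By Carath\'eodory's theorem and rounding, each point of a hull is within $O(1/n)$ of a union of $n$ such swarms. The $O(1/n)$-neighborhoods of the hulls are convex and cover $\mathcal B$, and $f$ varies by $O(\eps)$ on each. So for infinite rank, even $O(\log(\bar N/\eps))$ bits do not suffice when a bound $N\le\bar N$ is given.

\subsection{The Leaves of a Feature of Finite Rank}

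From now on let $r<\infty$. Then every bordered Hessian of $f$, at any point of $\Omega$, has rank at most $r+2$. Indeed, restrict $f$ to measures on a finite set large enough that $f$ is nonconstant. The minors of order $r+3$ are analytic in the weights and vanish on a nonempty open set of probability measures.

Call $\mu\in\Omega$ \textit{regular} if $g_\mu\ne0$ and the rank at $\mu$ is $r$. Some point of $\cP$ is regular. By analyticity along segments ending at that point, regular points are dense in $\cP$.

Let $V_\mu$ be the span of $g_\mu$ and of the functions $x\mapsto D^2f(\mu)[e_x,\tau]$, where $\tau\in\cT$ and $\tau(g_\mu)=0$. All these functions vanish at $o$. For regular $\mu$, the space $V_\mu$ has dimension $r+1$, and it has a basis
\begin{equation}\label{basis}
g_\mu,\quad g_\mu(y_0)H_\mu(\cdot,y_l)-g_\mu(y_l)H_\mu(\cdot,y_0),\ \ 1\le l\le r,
\end{equation}
for suitable $y_0,\dots,y_r\in S$. Conversely, if the functions (\ref{basis}) are independent for some choice of points, then $\mu$ is regular. The \textit{leaf} of a regular point is
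\[
\Lambda_\mu=\{\nu\in\Omega:\ \nu(\varphi)=\mu(\varphi)\text{ for all }\varphi\in V_\mu\}.
\]
The next lemma adapts a classical argument on degenerate Gauss maps \cite{cl,hn}.

\begin{mylem}\label{leaf}
Let $\mu$ be regular. Every $\nu\in\Lambda_\mu$ is regular, with $V_\nu=V_\mu$ and $f(\nu)=f(\mu)$. Moreover $g_\mu=\lambda(\nu)g_\nu$, where $\lambda$ is a positive affine function on $\Lambda_\mu$. If $\mu\in\cP$ and $\|\nu\|\le1+\alpha/2$, then $\alpha/7\le\lambda(\nu)\le7/\alpha$.
\end{mylem}

\begin{proof}
Put $\sigma=\nu-\mu$. The functional $D^2f(\mu)[\sigma,\cdot]$ vanishes on $\ker Df(\mu)$. So it equals $-a(\sigma)Df(\mu)$, with $a$ linear in $\sigma$. Define $\lambda(\nu)=1+a(\sigma)$.

Restrict to measures on a finite set $\Sigma\ni o$ that carries $\mu$ and $\nu$ and on which the bordered Hessian at $\mu$ has rank $r+2$. Consider $F(\theta,\omega)=\theta f(\omega)$ for $\theta\in\R$ and $\omega\in\Omega$. Its Hessian has rank at most $r+2$ everywhere, and exactly $r+2$ near $p=(1,\mu)$. The vector $v=(a(\sigma),\sigma)$ lies in $\ker D^2F(p)$.

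By the constant rank theorem, near $p$ the fibers of $\nabla F$ are manifolds tangent to $\ker D^2F$, and its image is a manifold tangent to the range of $D^2F$. Along a fiber the image point is fixed, so this range is constant. By symmetry the kernel is constant too, and the fiber is locally affine. By analyticity, $\nabla F$ is constant on the whole segment from $p$ to $p+v$. This says that $f(\nu)=f(\mu)$ and that $\lambda(\nu)g_\nu=g_\mu$ on $\Sigma$. As $\Sigma$ can be enlarged, the second identity holds on $S$. In particular $\lambda$ has no zero on the convex set $\Lambda_\mu$, so it is positive.

For $p'$ near $p$, let $v(p')$ be the orthogonal projection of $v$ on $\ker D^2F(p')$. The same argument gives $\nabla F(p'+v(p'))=\nabla F(p')$. Differentiating at $p$ yields
\[
D^2F(p+v)\,(I+Dv(p))=D^2F(p).
\]
Since $r+2$ is the maximal rank, the two Hessians have the same range and the same kernel. Thus $\nu$ is regular. The projections of the two kernels on the second factor consist of the measures in $\cT$, carried by $\Sigma$, that annihilate $V_\mu$ and $V_\nu$ respectively. Letting $\Sigma$ grow gives $V_\nu=V_\mu$.

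Under the last hypothesis, $\|\nu-\mu\|<3$. The segment $[\mu,\nu]$ can then be extended inside $\Lambda_\mu$ by a fraction $\alpha/6$ of its length at each end. Positivity of $\lambda$ at the new endpoints gives the stated bounds.
\end{proof}

\subsection{Counting the Leaves}

The space $V_\mu$ may turn arbitrarily fast as $\mu$ approaches a point that is not regular. We need a count of the leaves that is unaffected by this.

By Carath\'eodory's theorem, the leaf of a regular $\mu\in\cP$ contains a probability measure with at most $r+2$ atoms. We call such probability measures \textit{sparse}. Their weights and atoms range over a compact set of finite dimension.

We use the following theorem of Cartan \cite[Sec.~II.D]{gr}. Let $\phi_1,\dots,\phi_n$ be holomorphic on a complex neighborhood $U$ of a point. Then there are a smaller neighborhood $U'$ and a constant $C$ with this property: every bounded holomorphic $\phi$ on $U$ whose germ lies in the ideal generated by the $\phi_i$ equals $\sum h_i\phi_i$ on $U'$, with $|h_i|\le C\sup_U|\phi|$.

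\begin{mylem}\label{norming}
There are a finite set $X\subset S$ and a constant $C_0$ such that $\sup_S|\varphi|\le C_0\max_X|\varphi|$ for all regular $\mu,\mu'\in\cP$ and all $\varphi\in V_\mu+V_{\mu'}$.
\end{mylem}

\begin{proof}
By Lemma \ref{leaf} we may take $\mu$ and $\mu'$ sparse. By (\ref{basis}), a positive multiple of $\varphi$ has the form $\Phi(p,\cdot)$. Here $p$ lists the weights, the atoms, the points $y_l$, and coefficients in $[-1,1]$. So $p$ ranges over a compact set, and $\Phi$ is analytic.

Fix $p_0$. Since $S$ is compact, the functions $\Phi(\cdot,x)$, $x\in S$, are holomorphic and uniformly bounded on one complex neighborhood of $p_0$. The ring of germs at $p_0$ is Noetherian, so finitely many of them, say $\Phi(\cdot,x_i)$, generate the same ideal as all of them. Cartan's theorem gives $|\Phi(p,x)|\le C\max_i|\Phi(p,x_i)|$ for all $x\in S$ and all $p$ near $p_0$. Finitely many such neighborhoods cover the parameter set. Let $X$ collect their points $x_i$.
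\end{proof}

Let $\mu\in\cP$ be regular. By Lemma \ref{norming}, restriction to $X$ is injective on $V_\mu$. Hence there are \textit{nodes} $x_0,\dots,x_r\in X$ and a basis $\varphi_0,\dots,\varphi_r$ of $V_\mu$ with
\begin{equation}\label{lagr}
\varphi_l(x_i)=\delta_{li},\qquad\max\nolimits_X|\varphi_l|\le1 .
\end{equation}
Indeed, by Cramer's rule, nodes that maximize the absolute determinant of the values of a fixed basis will do. Take the first tuple of nodes satisfying (\ref{lagr}) in a fixed ordering, and define the \textit{code}
\[
y(\mu)=\big(f(\mu),\ (\varphi_l|_X)_l,\ (\mu(\varphi_l))_l\big).
\]
The same formula defines a code at any regular point of $\Omega$ where such nodes exist. By Lemma \ref{leaf}, the code is constant on each leaf. The set $Y$ of codes of regular points of $\cP$ is a bounded subset of a fixed Euclidean space.

We use three facts about sets definable in the o-minimal structure $\R_{\rm an}$, that is, by first-order formulas in polynomials and restricted analytic functions \cite{vdm}.
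\begin{itemize}
\item A definable set has dimension at most $d$ exactly when all its coordinate projections to $\R^{d+1}$ are null sets.
\item Closures and definable maps do not increase dimension.
\item The intersections of a definable set with affine subspaces have a uniformly bounded number of components.
\end{itemize}
The counting argument below goes back to Vitushkin; see \cite{yc}.

\begin{mylem}\label{count}
The set $Y$ can be covered by $O(\eps^{-1-r/2})$ boxes with side $\eps$ in the first coordinate and side $\sqrt\eps$ in all others.
\end{mylem}

\begin{proof}
Every element of $Y$ is the code of a sparse regular measure. With (\ref{basis}) and (\ref{lagr}), this shows that $Y$ is definable.

We claim that $\dim Y\le r+1$. Fix a sparse regular $\mu_0$ with nodes $x_l$, and put
\begin{equation}\label{transv}
\nu_t=\mu_0+\textstyle\sum_{l=0}^rt_le_{x_l},\qquad t\in\R^{r+1}.
\end{equation}
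Let $\mu$ be sparse, with weights and atoms close to those of $\mu_0$. By (\ref{basis}), $\mu$ is regular, and $V_\mu$ has a basis with $\varphi_l^\mu(x_i)=\delta_{li}$ that is uniformly close to the basis of $\mu_0$. The numbers $t_l=(\mu-\mu_0)(\varphi^\mu_l)$ are therefore small. For these numbers $\nu_t\in\Lambda_\mu$, so $y(\mu)=y(\nu_t)$. Thus the codes of all such $\mu$ lie in a definable image of a subset of $\R^{r+1}$. Countably many such neighborhoods cover the sparse regular measures, which proves the claim.

Take a grid with the stated spacings. After a generic translation, no flat of the grid of codimension greater than $r+1$ meets the closure $\bar Y$. For each closed box that meets $\bar Y$, choose a face of least dimension that meets $\bar Y$, allowing the box itself. The relative boundary of this face misses $\bar Y$. So its relative interior contains a whole component of the intersection of $\bar Y$ with the flat spanned by the face.

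Only $O(\eps^{-1}\eps^{-r/2})$ flats of codimension at most $r+1$ meet the bounded set $\bar Y$. Each contributes $O(1)$ components, and each face belongs to $O(1)$ boxes.
\end{proof}

\textit{Proof of Theorem \ref{th2}:}
Only the upper bound remains. For each box of Lemma \ref{count} that meets $Y$, choose a regular $\mu_0\in\cP$ whose code lies in it. Let $x_l$ and $\varphi_l$ be its nodes and basis.

Suppose that $\mu\in\cP$ and that the numbers $t_l=(\mu-\mu_0)(\varphi_l)$ are $O(\sqrt\eps)$. For small $\eps$, the measure $\nu=\mu-\sum t_le_{x_l}$ has norm at most $1+\alpha/2$ and lies in $\Lambda_{\mu_0}$. Taylor's formula at $\nu$ and Lemma \ref{leaf} give
\begin{equation}\label{taylor}
\begin{split}
f(\mu)&=f(\nu)+(\mu-\nu)(g_\nu)+O(\eps)\\
&=f(\mu_0)+\frac{(\mu-\mu_0)(g_{\mu_0})}{\lambda(\nu)}+O(\eps),
\end{split}
\end{equation}
with $\alpha/7\le\lambda(\nu)\le7/\alpha$. The constants do not depend on the box.

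Now let $\mu\in\cP$ be regular, with code in the same box and with basis $\varphi_l^\mu$. Lemma \ref{norming} gives $\sup_S|\varphi_l^\mu-\varphi_l|\le C_0\sqrt\eps$. Also $|\mu(\varphi_l^\mu)-\mu_0(\varphi_l)|\le\sqrt\eps$ and $|f(\mu)-f(\mu_0)|\le\eps$. Together with (\ref{taylor}), this gives a constant $C_1$ such that
\begin{equation}\label{cell}
\begin{split}
|(\mu-\mu_0)(\varphi_l)|&\le(C_0+1)\sqrt\eps,\quad0\le l\le r,\\
|(\mu-\mu_0)(g_{\mu_0})|&\le C_1\eps .
\end{split}
\end{equation}
The finitely many closed sets defined by (\ref{cell}) contain all regular points of $\cP$. By density they cover $\cP$.

Conversely, suppose that $\mu\in\cP$ satisfies (\ref{cell}) with each bound increased by $\eps$. Then (\ref{taylor}) gives $f(\mu)=f(\mu_0)+O(\eps)$.

The functions $\varphi_l$ and $g_{\mu_0}$ are uniformly bounded. After scaling, the inequalities (\ref{cell}) therefore form a test system of accuracy $O(\eps)$ with
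\[
M=O(\eps^{-1-r/2}),\quad m=2r+4,\quad b=\log_2(1/\eps)+O(1).
\]
Replace $\eps$ by a small constant multiple of $\eps$ and apply Lemma \ref{prot}(i). \hfill$\blacksquare$

\subsection{Implicit Generalized Moments}

The features of logarithmic cost have a local description. They are functions of finitely many moments whose integrands may depend on the values of those same moments.

\begin{mycol}\label{implicit}
A nonconstant analytic feature has $B_f(\eps)=O(\log(1/\eps))$ if and only if the following holds. There are $\mu_0\in\cP$, a closed ball $U\subset\R^v$, and analytic maps $P:U\times S\to\R^v$ and $h:U\to\R$ such that, for all $\mu\in\Omega$ close to $\mu_0$ in norm, the equation
\begin{equation}\label{fix}
t=\mu(P(t,\cdot))
\end{equation}
has exactly one solution $t\in U$, and $f(\mu)=h(t)$.
\end{mycol}

\begin{proof}
By Theorem \ref{th2}, logarithmic cost is equivalent to $r<\infty$. In that case take a regular $\mu_0\in\cP$ and define $\nu_t$ by (\ref{transv}). For small $t$, let $\varphi^t$ be the basis of $V_{\nu_t}$ with $\varphi_l^t(x_i)=\delta_{li}$. It is analytic in $(t,x)$ by (\ref{basis}).

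Put $P(t,\cdot)=\varphi^t-\mu_0(\varphi^t)$ and $h(t)=f(\nu_t)$. Then (\ref{fix}) reads $t=(\mu-\mu_0)(\varphi^t)$, which says that $\mu\in\Lambda_{\nu_t}$. When $\|\mu-\mu_0\|$ is small, its right side is a contraction of a fixed small ball $U$ around $0$.

Conversely, (\ref{fix}) makes $f$ locally constant on an affine space of codimension at most $v$ through each $\mu$ near $\mu_0$. So $D^2f$ has rank at most $2v$ near $\mu_0$, and by analyticity everywhere.
\end{proof}

\section{MONITORING A MOVING SWARM}\label{secmove}

A monitor for moving swarms must in particular handle a swarm at rest. The lower bounds therefore apply to it whenever it settles in that case. We now extend the upper bounds.

Let the agents move arbitrarily, and let agent $j$ see only an estimate $\hat s^j(k)\in S$ of its position at slot $k$. An example is the Kalman estimate of \cite{yj}, projected on $S$.

\begin{mypro}\label{move}
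Suppose that moving every agent by at most $\delta$ changes $f$ by at most $L'\delta$. With $2\log_2(1/\eps)+O(1)$ extra bits, each protocol of Lemma \ref{prot} can be given the following properties, for the same swarm sizes.

(i) At every quiet slot $k$, all outputs are within
$\eps+L'\big(2\eps+\max_j|\hat s^j(k)-s^j(k)|\big)$
of the current value of $f$.

(ii) Almost surely, if all estimates converge, then the configuration is eventually quiet forever.
\end{mypro}

\begin{proof}
Add to the working state a stored point $x$ from a grid of mesh at most $\eps$ in $S$. Compute the balance from $x$ in place of the position. Moves may change $x$. An agent may fall asleep only if, in addition, $|x-\hat s^j|\le\eps$. It wakes whenever $|x-\hat s^j|>2\eps$. The balances still sum to zero, so Lemma \ref{rev}(a), applied to the stored points, gives (i).

Consider a slot $k$ that is not quiet. The agents can all wake, undo their past moves, store the grid points nearest to $\hat s^j(k)$ with zero balance, and proceed as in Lemma \ref{rev}. There are finitely many configurations, so a sequence of bounded length has the same effect. Hence, with conditional probability bounded below, one of two things happens within a bounded time. Either some estimate moves by more than $\eps/4$ from its value at slot $k$, or the swarm becomes quiet with these stored points.

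If infinitely many slots are not quiet, this happens infinitely often, by the conditional Borel--Cantelli lemma. If the estimates converge, then for large $k$ only the second alternative is possible, and after it no agent wakes again. This proves (ii).
\end{proof}

So an agent that evaluates a SwarmSTL formula on its own outputs obtains the correct verdict under two conditions. The slots that the formula inspects must be quiet, and the absolute robustness degree must exceed the bound in (i) at those slots. We have not counted the storage for the formula's time window, and we give no bound on the time needed to become quiet.

\section{CASE STUDY}

\subsection{Features of Finite Rank}

Let $\bar s=\int x\,d\mu$ be the centroid. A nonconstant GM has flat level sets. So $r=0$, and its cost is asymptotic to $\log_2(1/\eps)$ bits.

The spread $\int|x-\bar s|^2d\mu$ has Hessian $-2|\sigma(x)|^2$. The functions $1,x_1,x_2,|x|^2$ are independent, so $r=2$. The cost is asymptotic to $2\log_2(1/\eps)$ bits, although the spread is built from three GMs.

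For the mass near the centroid, take $f(\mu)=\mu(\ell)$ with $\ell(x)=e^{-|x-\bar s|^2}$. Its gradient is $\ell$ plus an affine function. These gradients span a space of infinite dimension as $\bar s$ varies, so no finite set of fixed moments determines $f$. The Hessian is
\[
-2\,\sigma(x)^T\sigma(\nabla\ell)+\sigma(x)^T\mu(\nabla^2\ell)\,\sigma(x).
\]
The functions $1,x_1,x_2,\ell,\partial_1\ell,\partial_2\ell$ are independent, so $r=4$. The cost is asymptotic to $3\log_2(1/\eps)$ bits.

\subsection{Shape Features}

A feature that describes shape should not change when the swarm is translated or rotated. For interaction energies of this kind, the polynomial moments of \cite{yxj,yj} already give everything that has logarithmic cost.

\begin{mycol}\label{shape}
Let $f(\mu)=\int K\,d\mu^{\otimes p}$, where $K$ is symmetric, real analytic on $(\R^2)^p$, and invariant under rigid motions of the plane. Then $B_f(\eps)=O(\log(1/\eps))$ if and only if $K$ is a polynomial.
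\end{mycol}

\begin{proof}
If $f$ is constant, then so is $K$, by polarization. Assume that it is not. A polynomial $K$ makes $f$ a polynomial in finitely many GMs, so the rank is finite.

Conversely, suppose that the rank is finite, and use the proof of Corollary \ref{implicit}. For $\sigma\in\cT$ and small $\theta$, we have $f(\mu_0+\theta\sigma)=h(t)$, where $t=\theta\sigma(\varphi^t)$. The left side is a polynomial of degree at most $p$ in $\theta$. By implicit differentiation, its coefficients depend on $\sigma$ only through the integrals of the $t$-derivatives of $\varphi^t$ at $0$ of order less than $p$. Call these finitely many functions $\psi_1,\dots,\psi_n$.

Thus $f(\mu+\sigma)=f(\mu)$ whenever $\mu$ has mass one and $\sigma$ annihilates $1,\psi_1,\dots,\psi_n$. By homogeneity and continuity, this identity holds for all signed $\mu$. Differentiating in $\sigma$ and polarizing in $\mu$ shows that $\sigma$ annihilates $K(\cdot,x_2,\dots,x_p)$ for all $x_i\in S$. So these functions span a space of dimension at most $n+1$ on $S$. This is a condition of vanishing determinants, so by analyticity it also holds with $\R^2$ in place of $S$.

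The last step is classical. The complex span of these functions on $\R^2$ is invariant under rigid motions, so the commuting operators $\partial_1\pm i\partial_2$ act on it. Conjugation by rotations multiplies each operator by arbitrary complex numbers of modulus one. Their spectra are finite, so both operators are nilpotent. Hence $K$ is a polynomial of bounded degree in its first argument, and by symmetry in every argument.
\end{proof}

In particular, Gaussian crowding, $\iint e^{-|x-y|^2}d\mu\,d\mu$, needs superlogarithmic memory.

\subsection{The Mean Distance Between Agents}

\begin{mypro}\label{dist}
Let $f(\mu)=\iint|x-y|\,d\mu\,d\mu$. There are constants $c_0,C>0$ such that, for small $\eps$,
\[
c_0\,\eps^{-2/3}\le B_f^*(\eps)\le B_f(\eps)\le C\eps^{-2/3}\log(1/\eps).
\]
\end{mypro}

\begin{proof}
For $\sigma\in\cT$, put $\mathcal E(\sigma)=-\iint|x-y|\,d\sigma\,d\sigma$. This is a positive multiple of $\int|\hat\sigma(\xi)|^2|\xi|^{-3}d\xi$ \cite{sr}. So, up to a constant factor, $\sqrt{\mathcal E}$ is dual to the homogeneous Sobolev seminorm $|\cdot|_{3/2}$ on $\R^2$.

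\textit{Lower bound.} Take an $n\times n$ grid in $S$, with $n$ even. By the Gilbert--Varshamov argument, there are exponentially many (in $n^2$) subsets of size $n^2/2$ whose symmetric differences all have size at least $n^2/4$. Let $\mu$ and $\mu'$ be uniform on two of them, and put $\sigma=\mu-\mu'$.

Let $\varphi$ be a sum of disjoint smooth bumps of height one and width of order $1/n$, with the signs of $\sigma$. Then $\sigma(\varphi)\ge1/2$ and $|\varphi|_{3/2}^2\le|\varphi|_1|\varphi|_2=O(n^3)$. Therefore
\[
f\Big(\frac{\mu+\mu'}2\Big)-\frac{f(\mu)+f(\mu')}2=\frac{\mathcal E(\sigma)}4\ge c_1n^{-3}
\]
for a constant $c_1>0$. Choose $n$ of order $\eps^{-1/3}$ with $c_1n^{-3}>2\eps$. Then no set of a convex cover contains two of these measures, and Lemma \ref{glue} applies.

\textit{Upper bound.} We use adaptive partitions as in \cite{bs}. Given $\mu$, start from $S$ and split each dyadic square $Q$, of side $h_Q$, as long as $\mu(Q)^2h_Q>n^{-5}$. At most $\min\{h^{-2},n^{5/2}h^{1/2}\}$ squares of side $h$ are split. So the final partition has $O(n^2)$ squares, each of side at least $n^{-5}/2$.

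Record the partition and the integrals of $1,x_1,x_2$ over each square, rounded to multiples of $n^{-10}$. There are $2^{O(n^2\log n)}$ records. For each record that occurs, choose a measure $\mu_0$ with that record.

Suppose that the integrals of $\mu\in\cP$ over these squares agree with those of $\mu_0$ up to $O(n^{-10})$, and put $\sigma=\mu-\mu_0$. Adding three atoms of weight $O(n^{-5})$ in each square gives a measure $\sigma'$ that annihilates the affine functions on every square. The total correction has norm $O(n^{-3})$, so $\mathcal E(\sigma)=\mathcal E(\sigma')+O(n^{-3})$.

By the Sobolev--Poincar\'e inequality \cite{bs}, a smooth $\varphi$ is uniformly within $O(h_Q^{1/2}[\varphi]_Q)$ of an affine function on $Q$, where
\[
[\varphi]_Q^2=\iint_{Q\times Q}\frac{|\nabla\varphi(x)-\nabla\varphi(y)|^2}{|x-y|^3}\,dx\,dy .
\]
Also $\sum_Q[\varphi]_Q^2=O(|\varphi|_{3/2}^2)$. Duality and the Cauchy--Schwarz inequality give
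\[
\mathcal E(\sigma')=O\Big(\sum\nolimits_Q|\sigma'|(Q)^2h_Q\Big)=O(n^{-3}).
\]
Hence $f(\mu)=f(\mu_0)+2\sigma(g)+O(n^{-3})$, where $g(x)=\int|x-y|\,d\mu_0(y)$.

Take as labels the records together with $\mu(g)$ rounded to a multiple of $n^{-3}$, and as tests the corresponding rounding intervals. This is a test system of accuracy $O(n^{-3})$ with $\log M=O(n^2\log n)$, $m=O(n^2)$ and $b=O(\log n)$. Apply Lemma \ref{prot}(i) with $n$ of order $\eps^{-1/3}$.
\end{proof}

\section{CONCLUSION}

We have determined the memory that anonymous gossip needs to monitor a swarm feature when the protocol must settle on every connected graph. Convex covers govern the cost of Lipschitz features in large swarms. For analytic features, the rank decides whether a fixed number of registers suffices, and it then gives the exact leading constant. Some features that no finite set of GMs determines are cheap, while Gaussian crowding and the mean distance are not. Our protocols search at random and may be very slow. It remains open how much extra memory fast settling requires, and how much memory protocols that never settle can save.

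\end{document}
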